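\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\defas}{\stackrel{\mathrm{def}}{=}}
\newcommand{\gF}{\mathscr{F}}
\newcommand{\gK}{\mathscr{K}}
\newcommand{\gP}{\mathscr{P}}
\newcommand{\hF}{\hat{\mathscr{F}}}
\newcommand{\hK}{\hat{\mathscr{K}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{A Short Proof that Dimension-adapted Momentum Outscales SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ferbach, Everett, Gidel, Paquette and Paquette showed that on the power law random features model, the loss curves of SGD, SGD with momentum, and two versions of dimension-adapted Nesterov acceleration (DANA) obey one scaling law, each after its own change of time. Their proof treats the algorithms separately and uses complex resolvent estimates, Frobenius and Bessel asymptotics, and Kesten's lemma. We give a short, self-contained proof for all the algorithms at once. It evaluates the resolvent only on the negative real axis, controls the momentum dynamics with one Lyapunov function, and bounds the Volterra equation by a supersolution. The argument also removes the upper bound on the target exponent. It covers the critical decay rate $\kappa_3=1/(2\alpha)$ of DANA-decaying, which is the recommended rate but lies outside the original theorem.
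\end{abstract}

\maketitle

\section{Introduction}

The loss of a large model tends to fall as a power of the number of training steps $t$ and of the number of parameters $d$ \cite{kaplan}. Ferbach, Everett, Gidel, Paquette and Paquette \cite{source} showed in a solvable model that the optimizer can change these powers. Constant momentum gives the same exponents as stochastic gradient descent (SGD). Momentum whose strength is tied to the dimension can give better ones, in which case the algorithm is said to \emph{outscale} SGD.

Their main theorem \cite[Thm.~3.1]{source} is a single formula, in which the algorithm enters through a change of time and one prefactor. The proof is much less uniform. It solves a system of ODEs by a different method for each algorithm, estimates each resulting Volterra kernel pointwise, and checks a convolution inequality for each kernel. It also imports estimates in the complex plane from \cite{phases}. One may therefore ask:

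\begin{center}
\emph{Can the common scaling law be proved by a common argument, without solving the ODEs?}
\end{center}

We show that it can, using only elementary real analysis.

\head{The algorithms.}
Let $G_t$ be the sum of the gradients at $\theta_t$ over $B$ fresh samples. Starting from zero, the methods of \cite{source} iterate
\[
y_t=(1-\Delta(t))\,y_{t-1}+G_t,\qquad \theta_{t+1}=\theta_t-\gamma_2G_t-\gamma_3(t)\,y_t .
\]
The learning rates $\gamma_2,\gamma_3\ge0$ may depend on $d$. There are two families, each with a reference learning rate $\gamma>0$:
\begin{align}
\gamma_3(t)&\equiv\gamma_3, & \Delta(t)&\equiv\delta>0, & \gamma&\defas\gamma_2+\gamma_3/\delta, \tag{SGD-M}\label{eq:sgdm}\\
\gamma_3(t)&=\gamma_3(0)(1+t)^{-\kappa_3}, & \Delta(t)&=\delta/(1+t), & \gamma&\defas\gamma_2. \tag{DANA}\label{eq:dana}
\end{align}
SGD is \ref{eq:sgdm} with $\gamma_3=0$ and, say, $\delta=1$. \emph{DANA-constant} has $\kappa_3=0$, and \emph{DANA-decaying} has $0<\kappa_3<1$.

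\head{Main Contributions.}
We reprove \cite[Thm.~3.1]{source}, as Theorem~\ref{thm:main} below, without using any estimate from \cite{source} or \cite{phases}. There are three simplifications.
\begin{enumerate}
\item \emph{The spectrum.} We need only cumulative masses of the spectral measures. These follow from the fixed point equation at negative real arguments, Jensen's inequality, and a renewal identity.
\item \emph{The ODEs.} One quadratic Lyapunov function gives the required decay for every eigenvalue and every algorithm. It is valid across the transitions between overdamped and oscillatory motion, so no asymptotic expansions have to be matched.
\item \emph{The Volterra equation.} For modes that are already learned, we bound the kernel only after integrating it in time. Powers of the changed time then give a supersolution, and Kesten's lemma is not needed.
\end{enumerate}
The same proof gives somewhat more than the original statement. It needs no upper bound on the target exponent $\beta$, allows the batch size to depend on $d$, and covers every $\kappa_3\in[0,1)$.

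\section{The power law random features model (PLRF)}

In this model \cite{maloney,phases}, a sample $x\in\mathbb R^v$ has independent coordinates $x_j\sim N(0,j^{-2\alpha})$ and label $\sum_jj^{-\beta}x_j$. One fits the predictor $\langle W^\top x,\theta\rangle$ in mean square, where $W\in\mathbb R^{v\times d}$ has independent $N(0,1/d)$ entries.

\begin{assumption}[Exponents and dimensions]\label{ass}
We have $\alpha>\frac14$, $2\alpha+2\beta>1$, $2\alpha\ne1$ and $2\beta\ne1$. For fixed constants $1<\rho_1\le\rho_2$, we have $v\ge\rho_1d$, and also $v\le\rho_2d$ if $2\alpha<1$.
\end{assumption}

We abbreviate\footnote{We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants never depend on $d$, $v$, $t$ or $B$. Also $x_+=\max\{x,0\}$.}
\[
a\defas2\alpha,\qquad p\defas\frac{2\alpha+2\beta-1}{2\alpha},\qquad q\defas2-\frac1{2\alpha},\qquad \sigma_j\defas j^{-a},\qquad w_j\defas j^{-a-2\beta}=j^{-1-ap},
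\]
and $\tr\defas\sum_{j\le d}\sigma_j\asymp d^{(1-a)_+}$. Both $p$ and $q$ are positive and different from $1$. Moreover $p>1$ means $2\beta>1$, and $q>1$ means $a>1$.

\section{Continuized analysis and the scaling law}

The theorem of \cite{source} concerns a deterministic loss curve $\gP$. It is obtained by modelling the second moments of the iterates with the \emph{simplified ODEs}, and then replacing the spectrum of the random features by its \emph{deterministic equivalent}. We recall the definition from \cite[App.~C]{source}.

\head{The deterministic equivalent.}
There is a unique function $m$ on $\mathbb C\setminus[0,\infty)$ such that
\begin{equation}\label{eq:m}
m(z)=\Big(1+\frac1d\sum_{j=1}^v\frac{\sigma_j}{\sigma_jm(z)-z}\Big)^{-1},\qquad
-\frac{m(z)}z=\int\frac{\mu_0(\dif\lambda)}{\lambda-z},\qquad
\frac1{\sigma_jm(z)-z}=\int\frac{\mu_j(\dif\lambda)}{\lambda-z}
\end{equation}
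for some probability measures $\mu_0,\mu_1,\dots,\mu_v$ on $[0,\infty)$ \cite[Thm.~2.4]{hln}. This standard fact serves to define the objects, and it is the only random matrix result we use. Let $\nu$ be the restriction of $\sum_{j\ge1}\mu_j$ to $(0,\infty)$, and set
\[
\mu_{\gF}\defas\sum_{j=1}^vw_j\mu_j,\qquad \mu_{\gK}(\dif\lambda)\defas\lambda^2\nu(\dif\lambda).
\]

\head{The Volterra equation.}
Let $\Phi^\lambda(t,s)$ solve $\partial_t\Phi^\lambda=\Omega(t;\lambda)\Phi^\lambda$ with $\Phi^\lambda(s,s)=\mathrm{Id}$, where
\[
\Omega(t;\lambda)\defas\begin{pmatrix}
-2\gamma_2B\lambda&0&-2\gamma_3(t)\\
0&-2\Delta(t)&2B\lambda\\
B\lambda&-\gamma_3(t)&-\Delta(t)-\gamma_2B\lambda
\end{pmatrix}.
\]
The \emph{forcing function} and the \emph{kernel function} are
\[
\gF(t)\defas\int\Phi^\lambda_{11}(t,0)\,\mu_{\gF}(\dif\lambda),\qquad
\gK(t,s)\defas B\int\big[\gamma_2^2\Phi^\lambda_{11}(t,s)+\Phi^\lambda_{12}(t,s)\big]\,\mu_{\gK}(\dif\lambda).
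\]
The loss curve $\gP$ is the locally bounded solution of
\begin{equation}\label{eq:volterra}
\gP=\gF+\gK[\gP],\qquad\text{where}\quad \gK[H](t)\defas\int_0^t\gK(t,s)H(s)\dif s .
\end{equation}

\subsection{Scaling laws for momentum methods}
The law has four components.\footnote{These are the forms in Theorems G.1, H.3 and I.2 of \cite{source}, which Theorem 3.1 there summarizes. The overview table in \cite[Sec.~3.1]{source} differs from those theorems in the sign of $(1-2\beta)_+$ and by a factor $d^{(1-2\alpha)_+}$ in $\hK_{pp}$. We follow the theorems.}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\textbf{Component}&\textbf{Definition}\\ \hline
Population bias&$\hF_{pp}(x)=x^{-p}$\\
Model capacity&$\gF_0=d^{-2\alpha+(1-2\beta)_+}=d^{-a\min\{p,1\}}$\\
Embedding bias&$\hF_{ac}(x)=d^{-1}x^{1-q}$ if $2\alpha>1$ and $2\beta>1$, and $0$ otherwise\\
Variance&$\hK_{pp}(x)=x^{-q}$\\ \hline
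\end{tabular}
\end{center}
Put $\hF\defas\hF_{pp}+\hF_{ac}+\gF_0$. The time change is
\[
\vartheta(t)\defas\begin{cases}
1+2\gamma Bt,&\eqref{eq:sgdm},\\
1+2\gamma_2Bt+\big(\int_0^t\sqrt{\gamma_3(s)B}\dif s\big)^2,&\eqref{eq:dana}.
\end{cases}
\]

\begin{theorem}[Scaling law; cf.\ {\cite[Thm.~3.1]{source}}]\label{thm:main}
Let Assumption~\ref{ass} hold. For \ref{eq:dana}, fix $\kappa_3\in[0,1)$ and $\delta_0$ with
\begin{equation}\label{eq:delta}
\delta_0+\kappa_3>1\qquad\text{and}\qquad\delta_0+\tfrac{\kappa_3}2>(2-\kappa_3)\max\{p,q\}.
\end{equation}
If $\kappa_3>0$, assume also that $2\alpha>1$ and that $\gamma_2\ge\underline\gamma$ for a constant $\underline\gamma>0$. There is $c>0$, depending only on $\alpha,\beta,\rho_1,\rho_2,\kappa_3,\delta_0$, such that the conditions
\begin{equation}\tag{stability}\label{eq:stab}
\begin{cases}
\gamma\le c\min\{\frac\delta B,\frac1{\tr}\},&\eqref{eq:sgdm},\\[2pt]
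\delta\ge\delta_0,\quad\gamma_2\le c\min\{\frac1B,\frac1{\tr}\},\quad\gamma_3(0)\le c\min\{\frac1B,\ \gamma_2B\,d^{-(1-2\alpha\kappa_3)_+}\},&\eqref{eq:dana},
\end{cases}
\end{equation}
imply, for all $d\ge1$ and $t\ge0$,
\begin{equation}\label{eq:law}
\boxed{\gP(t)\asymp\hF(\vartheta(t))+\gamma\hK_{pp}(\vartheta(t)).}
\end{equation}
The implied constants depend on the same quantities as $c$ and, for \ref{eq:dana}, on $\delta$ and $\underline\gamma$.
\end{theorem}

\head{Comparison with the original statement.}
Theorem~\ref{thm:main} contains \cite[Thm.~3.1]{source}. For \ref{eq:sgdm}, the momentum $\delta$ is a fixed constant there, so the factor $\delta$ in \eqref{eq:stab} can be absorbed into $c$. For \ref{eq:dana}, the hypotheses there are the same bound on $\gamma_2$, together with $c\delta>1$ and $\gamma_3(0)\le c\gamma_2d^{-(1-2\alpha\kappa_3)_+}$. They imply \eqref{eq:stab} once $c\le\min\{1,1/\delta_0\}$. The two extra requirements for DANA-decaying are also made there.

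We do not need the further assumptions $\beta\le\alpha+1$, $B$ fixed, and $\kappa_3>1/(2\alpha)$ for DANA-decaying. For $\kappa_3=0$, the threshold \eqref{eq:delta} is that of \cite[Thm.~H.3]{source}, without the condition $2\delta\notin\mathbb N$. For $\kappa_3>0$, it is the threshold proposed heuristically in \cite[Rem.~B.3]{source}.

\head{Understanding the proof.}
A momentum buffer with damping $\Delta$ remembers a gradient for about $1/\Delta$ steps. Every algorithm above therefore has an effective learning rate $r\approx B(\gamma_2+\gamma_3/\Delta)$, and both cases of $\vartheta$ are comparable to $\tau=1+\int r$. Call the mode with eigenvalue $\lambda$ \emph{learned} once $\lambda\tau\ge1$. The Lyapunov function shows that a learned mode loses energy at least as fast as $\tau^{-k}$, for some $k>\max\{p,q\}$.

Noise enters in two ways. Noise in learned modes is forgotten faster than the loss decays, so only the amount created during one doubling of $\tau$ matters. Noise in unlearned modes persists until they are learned, and this produces the tail $\tau^{-q}$. The conditions \eqref{eq:stab} make both contributions small (Lemma~\ref{lem:stab}).

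\section{Outscaling SGD at the critical decay rate}

The schedule recommended in \cite{source} has $\kappa_3=1/(2\alpha)$. Theorem~\ref{thm:main} applies to it directly.

\begin{corollary}
Let Assumption~\ref{ass} hold with $2\alpha>1$. Run DANA-decaying with $\kappa_3=1/(2\alpha)$ and with fixed positive $B,\delta,\gamma_2,\gamma_3(0)$ satisfying \eqref{eq:stab}. Then, for $t\ge1$,
\[
\gP(t)\asymp t^{-q\min\{p,q\}}+\hF_{ac}(t^q)+\gF_0 .
\]
In every regime $t\asymp d^{\zeta}$ with $0<\zeta<2\alpha$, this is smaller by a positive power of $d$ than the loss of SGD or \ref{eq:sgdm} with fixed hyperparameters satisfying \eqref{eq:stab}.
\end{corollary}

\begin{proof}
Here $\vartheta(t)\asymp t^q$ with $q>1$, while $\vartheta(t)\asymp t$ for \ref{eq:sgdm}. Replacing $t$ by $t^q$ lowers every nonzero term of \eqref{eq:law} except $\gF_0$ by a power of $d$. Since $\zeta<a$, the term $\gF_0$ is itself smaller by a power of $d$ than $t^{-p}$ if $p<1$, and than $\hF_{ac}(t)$ if $p>1$.
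\end{proof}

\head{Conclusion, limitations and future work.}
The scaling law \eqref{eq:law} rests on cumulative spectral masses and on energy estimates for a damped rotation in the plane. As in \cite{source}, it is a statement about the curve \eqref{eq:volterra}, and we do not compare that curve with the discrete algorithm for a random $W$. We also do not revisit the separate results of \cite{source} on the necessity of the stability conditions. A discrete version of the Lyapunov function would be a natural first step toward the exact dynamics.

\appendix

\bigskip
\begin{center}
{\large\textbf{Appendix}}
\end{center}

\head{Outline of the paper.}
Section~\ref{sec:related} reviews earlier work. The complete proof of Theorem~\ref{thm:main} then takes four steps.
\begin{enumerate}
\item Section~\ref{sec:measure} estimates the measures $\mu_{\gK}$ and $\mu_{\gF}$.
\item Section~\ref{sec:clock} introduces the time change $\tau$ and draws the consequences of \eqref{eq:stab}.
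\item Section~\ref{sec:ode} bounds the solutions of the ODE.
\item Section~\ref{sec:volterra} bounds the solution of the Volterra equation.
\end{enumerate}

\head{Notation.}
Let $\kappa\defas\kappa_3$ and $k\defas(\delta_0+\kappa/2)/(2-\kappa)$ for \ref{eq:dana}. Let $\kappa\defas0$ and $k\defas1+\max\{p,q\}$ for \ref{eq:sgdm}. In both cases $k>\max\{p,q\}$. We assume the hypotheses of Theorem~\ref{thm:main} with $c\le\min\{1/3,1/k\}$, and we decrease $c$ further in Section~\ref{sec:proof}.

Unless we say otherwise, constants depend only on $\alpha,\beta,\rho_1,\rho_2,\kappa,\delta_0$. In particular they do not depend on $c$, $\delta$ or $\underline\gamma$. The definitions and the bound $\gamma d^{1-a}\le\gamma\tr\le1$ give
\begin{equation}\label{eq:hat}
\hF(Lx)\ge L^{-p}\hF(x)\quad(L\ge1,\ x>0),\qquad\qquad
\hF(x)+\gamma x^{-q}\lesssim\gF_0\quad(x\gtrsim d^a).
\end{equation}

\section{Related Work}\label{sec:related}

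\head{Scaling laws on the PLRF.}
The model is due to \cite{maloney}. Its scaling law under SGD was proved in \cite{phases}; see \cite{bordelon} for a mean field treatment. The extension to momentum, the Volterra formulation \eqref{eq:volterra} and the time change $\vartheta$ are due to \cite{source}, which is the closest earlier work. We know of no other proof of that theorem.

\head{Stochastic momentum algorithms.}
Momentum learning rates of order $1/d$ were introduced in \cite{pp,varre}, and a decaying schedule was analyzed heuristically in \cite{yv}. Risk curves for constant Polyak and Nesterov momentum in noisy kernel regression are derived in \cite{wangmom}. The papers \cite{adana,everett} take DANA schedules to language models.

\head{Spectral estimates.}
Cumulative spectral masses govern power law rates in \cite{vy,wangspec}. The effective ridge $\eta$ and the sums $N_1,N_2$ of Section~\ref{sec:measure} are standard in ridge regression \cite{bach,dlm}. Our renewal identity is of the same kind as the response equations in \cite{bordelon}. The passage from a Laplace transform to a distribution function is the classical Tauberian argument for dominated variation \cite[Sec.~2.10]{bgt}, which we include.

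\head{Lyapunov functions and Volterra equations.}
The reduction of the $3\times3$ system to a planar one, and the rescaling that makes it a damped rotation, appear in \cite[Sec.~I.1]{source} for DANA-decaying. We apply them to the adjoint equation. Adding a cross term to an energy is a familiar device in hypocoercivity \cite{villani} and in the study of accelerated flows \cite{sbc,attouch}. What we add is a choice of its coefficient that has bounded variation uniformly in the eigenvalue and the hyperparameters. For SGD, an integrated learning rate serves as the clock in \cite{fsl}, where the Volterra equation is also bounded by absorbing the feedback term.

\section{Measures of the Deterministic Equivalent}\label{sec:measure}

For $u>0$, set
\[
\eta=\eta(u)\defas\frac u{m(-u)},\qquad N_i\defas\sum_{j=1}^v\Big(\frac{\sigma_j}{\sigma_j+\eta}\Big)^i\quad(i=1,2).
\]
Since $m(-u)=\int\frac u{\lambda+u}\,\mu_0(\dif\lambda)$, we have $\eta\ge u$, and $\eta/u\to1$ as $u\to\infty$. Comparing sums with integrals and using $2a>1$ gives
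\begin{equation}\label{eq:N}
N_2\lesssim\eta^{-1/a},\qquad N_1\lesssim\eta^{-1/a}\ \text{ if }a>1,\qquad N_1\lesssim d^{1-a}/\eta\ \text{ if }a<1 .
\end{equation}

\begin{lemma}\label{lem:eta}
For $u>0$ and $j\ge1$,
\begin{equation}\label{eq:eta}
\int\frac{\lambda\,\mu_j(\dif\lambda)}{\lambda+u}=\frac{\sigma_j}{\sigma_j+\eta},\qquad
\int\frac{\lambda\,\nu(\dif\lambda)}{\lambda+u}=N_1=d\Big(1-\frac u\eta\Big)<d .
\end{equation}
The measure $\mu_j$ has mean $\sigma_j$. The measure $\nu$ has mass at most $d$, and $\int\lambda\,\nu(\dif\lambda)\lesssim\tr$. Finally, $\eta\asymp u+d^{-a}$.
\end{lemma}

\begin{proof}
At $z=-u$, \eqref{eq:m} says that $\int\frac u{\lambda+u}\,\mu_j(\dif\lambda)=\frac\eta{\sigma_j+\eta}$ and $m(-u)+N_1/d=1$. This is \eqref{eq:eta}. Letting $u\downarrow0$ bounds the mass of $\nu$. Multiplying by $u$ and letting $u\to\infty$ gives the first moments.

With $n=\lceil\rho_1d\rceil\le v$, we have $d>N_1\ge n\sigma_n/(\sigma_n+\eta)$. Hence $\eta\ge(\rho_1-1)\sigma_n\gtrsim d^{-a}$. Conversely, if $\eta>2u$ then $N_1>d/2$, and \eqref{eq:N} gives $\eta\lesssim d^{-a}$.
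\end{proof}

From now on we use the measures only through this lemma.\footnote{So the proof also covers $v=\infty$ when $a>1$. By \eqref{eq:eta}, $\eta(u)$ increases with $v$ and is at most $u+\sum_j\sigma_j/d$. The $\mu_j$ have fixed means, so they converge weakly as $v\to\infty$, and the lemma holds for the limits.}

\subsection{Estimating $\mu_{\gK}$}

\begin{proposition}\label{prop:muK}
The measure $\mu_{\gK}$ is finite, and $\mu_{\gK}((0,u])\lesssim u^q$ for all $u>0$. There is a constant $M\ge1$ such that
\[
\nu([u/M,Mu])\gtrsim u^{-1/a}\qquad\text{for }d^{-a}\le u\le1 .
\]
\end{proposition}

\begin{proof}
Let $I(u)\defas\int\big(\frac\lambda{\lambda+u}\big)^2\nu(\dif\lambda)$, so that $I=\frac{\dif}{\dif u}(uN_1)$ by \eqref{eq:eta}. We have $\eta\,\partial_\eta N_1=N_2-N_1$, so $u=\eta(1-N_1/d)$ satisfies $\partial_\eta u=1-N_2/d$. Therefore
\[
I=N_1-\frac{(d-N_1)(N_1-N_2)}{d-N_2}=N_2+\frac{(N_1-N_2)^2}{d-N_2}.
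\]
Since $N_2\le N_1<d$, this gives $N_2\le I\le N_2+N_1^2/d$. In particular $u^2I(u)\le\sum_j\sigma_j^2+(\sum_j\sigma_j)^2/d$, and letting $u\to\infty$ shows that $\mu_{\gK}$ is finite.

If $a>1$, use $N_1^2/d\le N_1$. If $a<1$, use $N_1^2\le vN_2\le\rho_2dN_2$. In both cases \eqref{eq:N} gives $I(u)\lesssim u^{-1/a}$, and so
\[
\mu_{\gK}((0,u])\le4u^2I(u)\lesssim u^q,\qquad\nu([u,\infty))\le4I(u)\lesssim u^{-1/a}.
\]
Now let $d^{-a}\le u\le1$. Then $\eta\lesssim u$, and the terms $j\le u^{-1/a}$ give $N_2\gtrsim u^{-1/a}$. Hence
\[
u^{-1/a}\lesssim I(u)\le u^{-2}\mu_{\gK}((0,u/M])+\nu([u/M,Mu])+\nu([Mu,\infty)).
\]
The first and last terms on the right are $\lesssim(M^{-q}+M^{-1/a})u^{-1/a}$. For large $M$ they can be absorbed into the left side.
\end{proof}

\subsection{Estimating $\mu_{\gF}$}

\begin{proposition}\label{prop:muF}
We have $\mu_{\gF}([0,1/x])\lesssim\hF(x)$ for all $x>0$, and $\mu_{\gF}([0,1/x])\gtrsim\hF(x)$ for $x\ge1$.
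\end{proposition}

\begin{proof}
Let $f(x)\defas\int e^{-x\lambda}\mu_{\gF}(\dif\lambda)$ and $f_*(x)\defas\sum_jw_je^{-x\sigma_j}$. Both are nonincreasing. Since $\mu_j$ has mean $\sigma_j$, Jensen's inequality gives $f\ge f_*$. We first show that $f(x)\asymp\hF(x)$ for $x\ge1$.

\emph{Upper bound on $f$.} Put $u=1/x$. Because $f-f_*\ge0$, \eqref{eq:eta} gives
\begin{align*}
f(x)-f_*(x/2)&\le\frac2x\int_{x/2}^x(f-f_*)(s)\dif s\le2e\,u\int_0^\infty e^{-us}(f-f_*)(s)\dif s\\
&=2e\sum_jw_j\Big(\frac\eta{\sigma_j+\eta}-\frac u{\sigma_j+u}\Big)\le2e\sum_jw_j\frac{\eta-u}{\sigma_j+\eta}.
\end{align*}
Splitting the sum for $f_*$ at $j=x^{1/a}$ shows that $f_*(x/2)\lesssim x^{-p}$. If $p<1$, the last sum above is at most
\[
\sum_jj^{-1-ap}\min\{1,\eta j^a\}\lesssim\eta^p\lesssim x^{-p}+\gF_0 .
\]
If $p>1$, it is at most $(\eta-u)\sum_jj^{-2\beta}\lesssim\eta N_1/d$. By \eqref{eq:N}, this is $\lesssim d^{-a}=\gF_0$ when $a<1$, and $\lesssim\eta^{q-1}/d\lesssim\hF_{ac}(x)+\gF_0$ when $a>1$.

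\emph{Lower bound on $f$.} Since $\eta\gtrsim d^{-a}$ for every $u$,
\[
f(x)\ge\mu_{\gF}(\{0\})=\lim_{u\downarrow0}\sum_j\frac{w_j\,\eta}{\sigma_j+\eta}\gtrsim d^{-a}\sum_{j\le d}j^{-2\beta}\gtrsim\gF_0 .
\]
By \eqref{eq:hat}, this settles the case $x\ge(d/2)^a$. Let $1\le x\le(d/2)^a$. The terms $x^{1/a}\le j\le2x^{1/a}$ give $f(x)\ge f_*(x)\gtrsim x^{-p}$.

The embedding bias is already visible in $\mu_1$. Set
\[
f_1(x)\defas\int e^{-x\lambda}\mu_1(\dif\lambda),\qquad\psi(x)\defas\frac1d\int\lambda e^{-x\lambda}\nu(\dif\lambda).
\]
As $\sigma_1=1$, their Laplace transforms are $1/(u+m(-u))$ and $1-m(-u)$. Comparing transforms yields the renewal identity
\[
f_1'(x)+f_1(x)=\int_0^x\psi(x-s)f_1(s)\dif s .
\]
Here $f_1'\le0$, the function $\psi$ is nonincreasing, and $f_1(s)\ge e^{-s}$ by Jensen's inequality. Using $w_1=1$ and Proposition~\ref{prop:muK},
\[
f(x)\ge f_1(x)\ge(1-e^{-1})\psi(x)\gtrsim\frac1{dx}\,\nu\Big(\Big[\frac1{Mx},\frac Mx\Big]\Big)\gtrsim d^{-1}x^{1-q}\ge\hF_{ac}(x).
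\]

\emph{From $f$ to $\mu_{\gF}$.} For $x\ge1$ we have $\mu_{\gF}([0,1/x])\le ef(x)\lesssim\hF(x)$. For $x<1$, the total mass $\sum_jw_j$ is $\lesssim1\le\hF(x)$. In the other direction, for $x,L\ge1$, \eqref{eq:hat} gives
\[
L^{-p}\hF(x)\lesssim f(Lx)\le\mu_{\gF}([0,1/x])+e^{1-L}f(x).
\]
Since $f(x)\lesssim\hF(x)$, the last term is absorbed when $L$ is a large constant.
\end{proof}

\section{The Time Change and Stability}\label{sec:clock}

For all the algorithms, define
\[
g\defas B\gamma_2,\qquad h(s)\defas B\gamma_3(s),\qquad b(s)\defas\Delta(s)+\frac\kappa{2(1+s)},\qquad r\defas g+\frac hb,\qquad\tau(t)\defas1+\int_0^tr(s)\dif s .
\]
For \ref{eq:sgdm}, $b=\delta$ and $r=B\gamma$ are constant. For \ref{eq:dana}, write $T=1+s$, $h_0=h(0)$ and $b_0=\delta+\kappa/2>1/2$. Then $b=b_0/T$ and $r=g+h_0T^{1-\kappa}/b_0$, and \eqref{eq:stab} gives
\begin{equation}\label{eq:gh}
g\le c,\qquad h_0\le c,\qquad h_0\le cBg\,d^{-(1-a\kappa)_+}.
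\end{equation}
In both families, $h$ and $b$ are nonincreasing, $r$ and $\sqrt h/b$ are nondecreasing, and $r\ge B\gamma$.

\begin{lemma}[Time change]\label{lem:clock}
There is a constant $\epsilon_0>0$ such that
\begin{equation}\label{eq:clock}
b\ge kr/\tau\qquad\text{and}\qquad\Delta-r'/r\ge\epsilon_0b .
\end{equation}
For \ref{eq:dana}, $Tr\le2\tau$. If $\kappa=0$, then $r/B\lesssim\gamma+c\tau/d$. Finally, $\tau\asymp\vartheta$, with constants that may depend on $\delta$ for \ref{eq:dana}.
\end{lemma}

\begin{proof}
For \ref{eq:sgdm}, $kr\le kc\delta\le b$, and the other claims are immediate.

For \ref{eq:dana}, $r(0)\le3c\le1$ and $(Tr)'\le(2-\kappa)r$. Hence $Tr\le(2-\kappa)\tau$, which gives the first inequality in \eqref{eq:clock}. Since $r'/r\le(1-\kappa)/T$, the second holds with $\epsilon_0=(\delta_0+\kappa-1)/(\delta_0+\kappa/2)$. If $\kappa=0$, then \eqref{eq:gh} gives $r/B\le\gamma+2cgT/d\le\gamma+4c\tau/d$. Because $h_0\le1$, both $\tau(t)$ and $\vartheta(t)$ are comparable to $1+gt+h_0(1+t)^{2-\kappa}$.
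\end{proof}

The noise in learned and in unlearned modes will be measured, respectively, by
\[
\Lambda_\lambda(s)\defas g\lambda+\frac{\lambda h(s)}{g\lambda+b(s)}\qquad\text{and}\qquad\chi(s)\defas\frac{r(s)^2}B\min\{1,\ d\,\tau(s)^{-1/a}\}.
\]

\begin{lemma}[Stability]\label{lem:stab}
If $0\le s_1\le s_2$ and $\tau(s_2)\le2\tau(s_1)$, then
\[
\textup{(i)}\quad\frac1B\int\sup_{[s_1,s_2]}\Lambda_\lambda\ \nu(\dif\lambda)\lesssim c .
\qquad\text{Moreover,}\qquad
\textup{(ii)}\quad\int_0^\infty\chi(s)\tau(s)^{-q}\dif s\lesssim c .
\]
\end{lemma}

\begin{proof}
(i) For \ref{eq:sgdm}, $\Lambda_\lambda\le\lambda B\gamma$, so the left side is $\lesssim\gamma\tr\le c$. For \ref{eq:dana}, let $T_i=1+s_i$ and $u=b(s_2)/g$. The supremum is at most $g\lambda+\frac{h(s_1)}g\frac\lambda{\lambda+u}$. By Lemma~\ref{lem:eta} and \eqref{eq:gh}, the left side is
\[
\lesssim\gamma\tr+\frac{c\,N_1}{d^{(1-a\kappa)_+}T_1^\kappa}.
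\]
If $\kappa=0$, we are done because $N_1<d$. Let $\kappa>0$, so that $a>1$. Monotonicity of $r$ gives $r(s_1)(s_2-s_1)\le\tau(s_1)\le1+r(s_1)s_1$. Hence $gT_2\le2gT_1+1\le3T_1$, and $u\ge1/(6T_1)$. By \eqref{eq:N} and \eqref{eq:eta},
\[
N_1\lesssim\min\{d,T_1^{1/a}\}\le d^{(1-a\kappa)_+}T_1^\kappa .
\]

(ii) For $x\ge1$ we have $\min\{x^{1/a},d\}\le2\,\#\{j\le d:j^a\le x\}$. Taking $\tau$ as the variable of integration,
\[
\int_0^\infty\chi\tau^{-q}\dif s=\frac1B\int_1^\infty\frac r{\tau^2}\min\{\tau^{1/a},d\}\dif\tau\le\frac2B\sum_{j\le d}\int_{j^a}^\infty\frac r{\tau^2}\dif\tau .
\]
For \ref{eq:sgdm}, the right side equals $2\gamma\tr\le2c$. For \ref{eq:dana}, let $\xi=1/(2-\kappa)\in[\frac12,1)$ and $h_1=h_0/b_0\le2h_0$. Since $h_1T^{2-\kappa}\le Tr\le2\tau$,
\[
r=g+h_1^\xi\,(h_1T^{2-\kappa})^{1-\xi}\lesssim g+h_0^\xi\tau^{1-\xi}.
\]
So the integral in (ii) is $\lesssim\gamma\tr+\frac1B\sum_{j\le d}(h_0j^{-a})^\xi$. By \eqref{eq:gh}, $h_0\le cBg\,j^{a\kappa-1}$ for all $j\le d$, whatever the sign of $a\kappa-1$. Therefore
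\[
\frac1B\sum_{j\le d}(h_0j^{-a})^\xi\le\frac{(cBg)^\xi}B\sum_{j\le d}j^{-1+(1-a)(1-\xi)}\lesssim\frac{(cBg)^\xi}B\,\tr^{1-\xi}=c^\xi g^{2\xi-1}(\gamma\tr)^{1-\xi}\le c .\qedhere
\]
\end{proof}

\section{Solutions to the Simplified ODE}\label{sec:ode}

\subsection{Reduction to a damped rotation}
Fix $t\ge0$ and $\lambda>0$. Primes denote derivatives in $s\in[0,t]$. Put $\ell\defas g\lambda$ and $\omega(s)\defas\sqrt{\lambda h(s)}$, so that $\lambda r=\ell+\omega^2/b$. Let $(A,S)$ solve the terminal value problem
\begin{equation}\label{eq:AS}
A'=\ell A+\omega S,\qquad S'=-\omega A+bS,\qquad A(t)=1,\quad S(t)=0 .
\end{equation}
Since $\omega'=-\kappa\omega/(2(1+s))$, the function $R\defas\omega S$ satisfies
\begin{equation}\label{eq:AR}
A'=\ell A+R,\qquad R'=\Delta R-\omega^2A,\qquad(AR)'=(\ell+\Delta)AR+R^2-\omega^2A^2 .
\end{equation}
The first row of $\Phi^\lambda(t,s)$ is the solution of $\varphi'=-\varphi\,\Omega(s;\lambda)$ with $\varphi(t)=(1,0,0)$. By \eqref{eq:AR}, this solution is $\varphi=\big(A^2,\ R^2/(B\lambda)^2,\ -2AR/(B\lambda)\big)$. Consequently, with $G\defas\ell^2A^2+R^2$,
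\begin{equation}\label{eq:FK}
\gF(t)=\int A(0)^2\,\mu_{\gF}(\dif\lambda),\qquad\gK(t,s)=\frac1B\int G(s)\,\nu(\dif\lambda).
\end{equation}
At $\lambda=0$ we have $\Phi^0_{11}\equiv1$, and we read $A\equiv1$.

\subsection{The Lyapunov function}
Define the energy and the function we will compare it with:
\[
E\defas A^2+S^2,\qquad D(s)\defas\Big(\frac{2k+\lambda\tau(s)}{2k+\lambda\tau(t)}\Big)^k\le1 .
\]
By \eqref{eq:AS} and \eqref{eq:clock},
\begin{equation}\label{eq:ED}
E'=2\ell A^2+2bS^2\ge0,\qquad\frac{D'}D=\frac{k\lambda r}{2k+\lambda\tau}\le\min\Big\{b,\frac{\lambda r}2\Big\}.
\end{equation}

\begin{lemma}[Energy decay]\label{lem:energy}
We have $E\le2e^2D$ on $[0,t]$.
\end{lemma}

\begin{proof}
Set
\[
Q\defas A^2+S^2-\varepsilon AS,\qquad\varepsilon\defas\min\Big\{\frac\omega b,\ \frac{(b-\ell)_+}\omega\Big\},
\]
with $\varepsilon\equiv0$ if $h\equiv0$. The first entry of the minimum is nondecreasing. The second equals $(1-\ell/b)_+\,b/\omega$ and is nonincreasing. Their product is at most $1$. So $\varepsilon$ is a unimodal Lipschitz function with values in $[0,1]$, and $\int_0^t|\varepsilon'|\le2$. In particular $Q\ge E/2\ge|AS|$.

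Since $E^2=(S^2-A^2)^2+(2AS)^2$, the Cauchy--Schwarz inequality gives $E\ge\sqrt{1-\varepsilon^2/4}\,|S^2-A^2|+\varepsilon AS$. Hence
\[
|S^2-A^2|\le(1+\varepsilon^2/2)\,Q .
\]
Differentiating with \eqref{eq:AS}, we find almost everywhere
\[
Q'=(\ell+b)Q+(b-\ell-\varepsilon\omega)(S^2-A^2)-\varepsilon'AS\ge(\varrho-|\varepsilon'|)\,Q,
\]
where $\varrho\defas\ell+b-|b-\ell-\varepsilon\omega|(1+\varepsilon^2/2)$. There are three cases.
\begin{itemize}
\item If $b\le\ell$, then $\varepsilon=0$ and $\varrho=2b$.
\item If $\ell<b\le\lambda r$, then $\varepsilon\omega=b-\ell$ and $\varrho=\ell+b$.
\item If $\lambda r<b$, then $\varepsilon=\omega/b$ and $b-\ell-\varepsilon\omega=b-\lambda r\in(0,b]$. So $\varrho\ge\ell+\lambda r-\omega^2/(2b)\ge\lambda r/2$.
\end{itemize}
In each case $\varrho\ge D'/D$, by \eqref{eq:ED}. Since $Q(t)=D(t)=1$, integrating from $s$ to $t$ gives $Q(s)\le e^2D(s)$.
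\end{proof}

\subsection{Bounds on the noise in one mode}

\begin{proposition}\label{prop:G}
The following hold.
\begin{enumerate}
\item[(a)] $G\lesssim\lambda^2r^2D$ on $[0,t]$.
\item[(b)] $\int_{s_1}^{s_2}G\dif s\lesssim D(s_2)\sup_{[s_1,s_2]}\Lambda_\lambda$ for $0\le s_1\le s_2\le t$.
\item[(c)] There is a constant $c_1\in(0,1]$ such that, if $\lambda\tau(t)\le c_1$, then $A\ge\frac12$ on $[0,t]$, and $G(s)\gtrsim\lambda^2r(s)^2$ whenever $\tau(s)\le\tau(t)/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) As $\ell\le\lambda r$, Lemma~\ref{lem:energy} handles the term $\ell^2A^2$. The function $R^2/(r^2D)$ vanishes at $t$. Unless it vanishes identically, it has a positive maximum at some $s_0<t$. Its logarithmic derivative there is at most $0$, that is, $R'/R\le r'/r+D'/(2D)$. By \eqref{eq:AR}, \eqref{eq:clock} and \eqref{eq:ED}, it follows that at $s_0$
\[
(\epsilon_0b-\lambda r/4)\,|R|\le\omega^2|A|\le b\lambda r|A| .
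\]
If $\lambda r\le2\epsilon_0b$ at $s_0$, this gives $|R|\le2\lambda r|A|/\epsilon_0$. Otherwise $R^2\le\omega^2E\le b\lambda rE\le\lambda^2r^2E/(2\epsilon_0)$ at $s_0$. In both cases Lemma~\ref{lem:energy} shows that the maximum is $\lesssim\lambda^2$.

(b) Write $\Lambda=\Lambda_\lambda=\ell+\omega^2/(\ell+b)$. Where $\ell\le b$, \eqref{eq:ED} gives
\[
G=\ell\cdot\ell A^2+\frac{\omega^2}b\cdot bS^2\le\Lambda E' .
\]
Where $\ell\ge b$, we have $\Lambda\ge\ell+\omega^2/(2\ell)\ge\omega$. Also $\Delta\le\ell$ there, so $(\ell+\Delta)|AR|\le R^2/2+2\ell^2A^2$. The last identity in \eqref{eq:AR} then yields $R^2\le2(AR)'+(4\ell^2+2\omega^2)A^2$. Thus
\[
G\le2(AR)'+3\Lambda E'\qquad\text{and}\qquad|AR|\le\omega E/2\le\Lambda E/2 .
\]
Since $b$ is monotone, each of these two regions is an interval. Integrate over both, and use $E\le E(s_2)\lesssim D(s_2)$ on $[s_1,s_2]$.

(c) By (a), $|A'|\le\sqrt{2G}\lesssim\lambda r$. So $|A-1|\lesssim\lambda\tau(t)$, and $A\ge\frac12$ if $c_1$ is small. Now solve the equation for $R$ in \eqref{eq:AR}. Since $\Delta(u)+\kappa/(1+u)\le2b(s)$ for $u\ge s$,
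\[
R(s)=\lambda\int_s^te^{-\int_s^u\Delta}\,h(u)A(u)\dif u\ge\frac{\lambda h(s)}{4b(s)}\big(1-e^{-2b(s)(t-s)}\big).
\]
If $\tau(s)\le\tau(t)/2$, then $b(s)(t-s)\ge\int_s^tb\ge k\log2$ by \eqref{eq:clock}. Hence $\ell A+R\gtrsim\ell+\lambda h/b=\lambda r$ at $s$.
\end{proof}

\section{The Volterra Equation}\label{sec:volterra}

By \eqref{eq:FK}, $\gF$ and $\gK$ are nonnegative. They are locally bounded, by Lemma~\ref{lem:energy}, Proposition~\ref{prop:G}(a) and the finiteness of $\mu_{\gF}$ and $\mu_{\gK}$. So \eqref{eq:volterra} has a unique locally bounded solution, namely the Neumann series
\begin{equation}\label{eq:neumann}
\gP=\gF+\gK[\gF]+\gK[\gK[\gF]]+\cdots .
\end{equation}

\subsection{Forcing function}

\begin{proposition}\label{prop:F}
We have $\gF(t)\asymp\hF(\tau(t))$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Write $\tau=\tau(t)$. Lemma~\ref{lem:energy} gives $A(0)^2\lesssim D(0)\lesssim\tau^{-k}+(1+\lambda\tau)^{-k}$. Decompose dyadically in $\lambda\tau$, and use Proposition~\ref{prop:muF}, \eqref{eq:hat} and $k>p$:
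\[
\gF(t)\lesssim\tau^{-k}+\sum_{i\ge0}2^{-ik}\mu_{\gF}([0,2^i/\tau])\lesssim\tau^{-k}+\sum_{i\ge0}2^{-i(k-p)}\hF(\tau)\lesssim\hF(\tau).
\]
Conversely, Proposition~\ref{prop:G}(c) gives $\gF(t)\ge\frac14\mu_{\gF}([0,c_1/\tau])\gtrsim\hF(\tau/c_1)\gtrsim\hF(\tau)$.
\end{proof}

\subsection{Kernel function}

\begin{proposition}\label{prop:K}
For $0\le n\le\max\{p,q\}$ and $t\ge0$,
\begin{equation}\label{eq:Kpower}
\gK[\tau^{-n}](t)\lesssim c\,\tau(t)^{-n}+\tau(t)^{-q}\int_0^t\chi(s)\tau(s)^{-n}\dif s .
\end{equation}
In particular, $\gK[\tau^{-n}]\lesssim c\,\tau^{-n}$ for $0\le n\le q$.
\end{proposition}

\begin{proof}
Cover $[0,t]$ by the intervals $J_i=\{s\in[0,t]:2^i\le\tau(s)\le2^{i+1}\}$, where $1\le2^i\le\tau(t)$. For $s\in J_i$, split the integral for $\gK(t,s)$ in \eqref{eq:FK} at $\lambda=2^{-i}$.

\emph{Learned modes.} If $\lambda>2^{-i}$, then $D\lesssim(2^i/\tau(t))^k$ on $J_i$. Integrate first in $s$ with Proposition~\ref{prop:G}(b), and then in $\lambda$ with Lemma~\ref{lem:stab}(i). Since $k>n$, these modes contribute
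\[
\lesssim c\sum_{1\le2^i\le\tau(t)}2^{-in}\big(2^i/\tau(t)\big)^k\lesssim c\,\tau(t)^{-n}.
\]

\emph{Unlearned modes.} If $\lambda\le2^{-i}$ and $s\in J_i$, then $\lambda\tau(s)\le2$ and $D(s)\lesssim(1+\lambda\tau(t))^{-k}$. By Proposition~\ref{prop:G}(a), these modes contribute to $\gK(t,s)$ at most a constant times
\[
\frac{r(s)^2}B\int_{\lambda\le2/\tau(s)}\frac{\lambda^2\,\nu(\dif\lambda)}{(1+\lambda\tau(t))^k}.
\]
By Proposition~\ref{prop:muK} and $k>q$, the integral is $\lesssim\sum_{l\ge0}2^{-lk}(2^l/\tau(t))^q\lesssim\tau(t)^{-q}$. Its integrand is at most $\lambda^{1/a}\tau(t)^{-q}$ and $\nu$ has mass at most $d$, so the integral is also $\lesssim d\,\tau(s)^{-1/a}\tau(t)^{-q}$. The contribution is therefore $\lesssim\chi(s)\tau(t)^{-q}$, which proves \eqref{eq:Kpower}.

If $n\le q$, then $\tau(s)^{-n}\le\tau(s)^{-q}\tau(t)^{q-n}$ for $s\le t$. The last claim now follows from Lemma~\ref{lem:stab}(ii).
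\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Each term in \eqref{eq:law} is a multiple of a power of $\vartheta$, and $\vartheta\asymp\tau$ by Lemma~\ref{lem:clock}. So it suffices to prove that
\[
\gP\asymp\tau^{-p}+H_1,\qquad\text{where}\quad H_1\defas\gamma\tau^{-q}+\hF_{ac}(\tau)+\gF_0 .
\]

\head{Upper bound.}
The function $H_1$ is a nonnegative combination of powers $\tau^{-n}$ with $0\le n\le q$. For small $c$, Proposition~\ref{prop:K} thus gives $\gK[H_1]\le\frac14H_1$. We claim that, for small $c$,
\begin{equation}\label{eq:claim}
\gK[\tau^{-p}]\le\tfrac12\tau^{-p}+C_*H_1,
\end{equation}
where the constant $C_*\ge1$ may depend on $\underline\gamma$. Granting this, $H\defas\tau^{-p}+4C_*H_1$ satisfies $\gK[H]\le\frac12H$. Since $\gF\lesssim H$ by Proposition~\ref{prop:F}, the series \eqref{eq:neumann} gives $\gP\lesssim H$, as required.

It remains to prove \eqref{eq:claim}. If $p\le q$, it follows from Proposition~\ref{prop:K}. If $p>q$ and $\kappa>0$, then $\tau^{-p}\le H_1/\underline\gamma$, and it follows from $\gK[H_1]\le\frac14H_1$.

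Suppose that $p>q$ and $\kappa=0$. We bound the last term of \eqref{eq:Kpower} with $n=p$. At times $s$ with $\tau(s)\ge d^a$ we have $\tau(s)^{-p}\le\gF_0$, so by Lemma~\ref{lem:stab}(ii) these times contribute $\lesssim\gF_0$. At the remaining times $\tau(s)\le x\defas\min\{\tau(t),d^a\}$, and Lemma~\ref{lem:clock} gives $\chi\lesssim(\gamma+cx/d)\,\tau'$. As $p\ne1$, they contribute
\[
\lesssim x^{-q}\Big(\gamma+\frac{cx}d\Big)(1+x^{1-p})\lesssim c\,x^{-p}+\gamma x^{-q}+\frac{x^{1-q}}d .
\]
In the last step we used $x^{1-q}(\gamma+cx/d)\le\gamma d^{(1-a)_+}+c\lesssim c$. If $a>1$, then $p>q>1$ and $x^{1-q}/d=\hF_{ac}(x)$. If $a<1$, then $x^{1-q}/d\le d^{-a}\le\gF_0$. When $x=d^a$, the whole right side is $\lesssim\gF_0$ by \eqref{eq:hat}. Altogether $\gK[\tau^{-p}]\lesssim c\,\tau^{-p}+H_1$, and \eqref{eq:claim} follows for small $c$.

\head{Lower bound.}
By \eqref{eq:neumann}, $\gP\ge\gF+\gK[\gF]$, and $\gF\gtrsim\hF(\tau)$ by Proposition~\ref{prop:F}. Only the term $\gamma\tau(t)^{-q}$ remains. It is $\lesssim\hF(\tau(t))$ if $\tau(t)\le4$, because $\gamma\le1$. By \eqref{eq:hat}, the same holds if $\tau(t)\ge c_1d^a/M$.

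In the remaining range, $u\defas c_1/(M\tau(t))$ lies in $[d^{-a},1]$. Let $s$ satisfy $\tau(s)\le2$. Then $\gF(s)\gtrsim1$, and Propositions~\ref{prop:G}(c) and~\ref{prop:muK}, together with $r\ge B\gamma$, give
\[
\gK(t,s)\gtrsim\frac{r(s)^2}B\int_{[u/M,Mu]}\lambda^2\,\nu(\dif\lambda)\gtrsim\gamma\,r(s)\,\tau(t)^{-q}.
\]
The integral of $r$ over $\{s:\tau(s)\le2\}$ equals $1$. Hence $\gK[\gF](t)\gtrsim\gamma\tau(t)^{-q}$, which completes the proof. \qed

\end{document}
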